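# A Class of Volumetric Decomposition Algorithms with Nearly Optimal Evaluation Complexity for Stochastic Programs with Lipschitz Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decomposition algorithm for a two-stage stochastic semidefinite program (SSDP) minimizes a sum of $K$ convex functions of $m$ variables, which it sees only through the replies of the scenario subproblems. We determine, up to a logarithmic factor, how many function values such an algorithm needs at high accuracy. Suppose that the $k$-th term is convex and Lipschitz on a box and depends on a known set $I_k$ of variables, and put
$$\kappa:=\sum_{k=1}^K|I_k|+\sum_{i=1}^m\ \max_{k:\,i\in I_k}|I_k|.$$
We give a volumetric algorithm that reaches normalized accuracy $\epsilon$ with $O(\kappa\ln(\kappa/\epsilon))$ expected evaluations of single terms and polynomially many arithmetic operations. For every choice of the sets $I_k$, every randomized algorithm needs $\Omega(\kappa)$ evaluations once $\epsilon$ is below a fixed power of $1/\kappa$.

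For SSDP's with Lipschitz recourse functions the count is thus $m(K+m)$, up to the logarithm. The previous bounds were $Km^2$ in this case and $\sum_k|I_k|^2$ in general. The upper bounds for blackboard communication and for decomposable submodular minimization improve in the same way.

**AMS Subject Classifications:** 90C15, 90C25, 90C56, 49M27

**Keywords:** stochastic semidefinite programming, decomposition, volumetric barrier, derivative-free optimization, oracle complexity

## 1 Introduction

Ariyawansa and Zhu [1] proposed decomposition algorithms for SSDP's in which the volumetric barrier of Vaidya [13] replaces the logarithmic barrier of Zhao [15] and of Mehrotra and Özevin [10]. They were motivated by volumetric cutting plane methods, and they emphasize the dependence of the work on the number $K$ of scenarios.

With $m$ first-stage variables, each iteration of these barrier methods collects an $m\times m$ Hessian from every scenario. Vaidya's cutting plane method collects about $m$ subgradients from every scenario. In both cases each scenario reports at least of the order of $m^2$ numbers. We show that for $K\ge m$ about $m$ numbers per scenario suffice, and that these can simply be optimal values of subproblems.

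The SSDP considered in [1] is
$$\text{minimize } b^\top y+\sum_{k=1}^Kp_kQ^{(k)}(y)\quad\text{subject to}\quad\sum_{i=1}^my_iA_i-C\succeq0,\tag{1}$$
where $p_1,\dots,p_K$ are probabilities and
$$Q^{(k)}(y):=\min\Big\{(q^{(k)})^\top x:\ \sum_iy_iW_i^{(k)}+\sum_jx_jT_j^{(k)}-D^{(k)}\succeq0\Big\}.\tag{2}$$
The function $Q^{(k)}$ is convex and involves only those $y_i$ with $W_i^{(k)}\ne0$. We therefore study the problem
$$\text{minimize } F(y):=\sum_{k=1}^Kf_k(y)\quad\text{subject to}\quad y\in Y:=[-1,1]^m.\tag{3}$$
All norms without a subscript are Euclidean or spectral.

**Assumption 1.** Each $f_k$ depends only on the coordinates in a known nonempty set $I_k$, and these sets cover $\{1,\dots,m\}$. On $[-1,1]^{I_k}$ it is convex and $1$-Lipschitz, and $|f_k|\le1$.

We call $(I_1,\dots,I_K)$ the *pattern*. It is *dense* if every $I_k$ is $\{1,\dots,m\}$. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a point $y\in Y$ with $F(y)\le\min_YF+\epsilon$. An *evaluation* returns the exact value of one $f_k$ at one point. We set $d_k:=|I_k|$ and
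$$\kappa:=\sum_{k=1}^Kd_k+\sum_{i=1}^m\ \max_{k:\,i\in I_k}d_k .$$
Then $K+m\le\kappa\le2\sum_kd_k^2$, and $\kappa=m(K+m)$ for the dense pattern.

Our main result is that $\kappa$ is the evaluation complexity of (3) for every pattern, up to a logarithm:

- Under Assumption 1, $O(\kappa\ln(\kappa/\epsilon))$ expected evaluations suffice (Theorem 3).
- For $\epsilon$ below a fixed power of $1/\kappa$, $\Omega(\kappa)$ evaluations are necessary. For the dense pattern $\Omega(\kappa\ln(1/\epsilon)/\ln\kappa)$ are necessary (Theorem 4).

We compare this with earlier work, omitting logarithmic factors. A single convex function can be minimized with $m^2$ evaluations (Protasov [11]; Lee, Sidford and Vempala [7]), which gives $Km^2$ for (3). Dong, Jiang, Lee, Padmanabhan and Ye [3] solve (3) with $\sum_kd_k$ subgradients. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye [4] give a weighted form of that method. It yields the bound $\sum_kd_k^2$ for bits written on a blackboard, for evaluations in decomposable submodular minimization and, with [7], for evaluations in (3). We replace $\sum_kd_k^2$ by $\kappa$ in all three statements. If all $d_k$ equal $d$ and $K\ge m$, the bound falls from $Kd^2$ to $Kd$.

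Several ingredients are borrowed. One epigraph variable per scenario is the multicut formulation of Birge and Louveaux [2]. Keeping an inner and an outer model of each term, so that each query improves one of them, is the idea of [3]. Our barrier is not Vaidya's: it measures volume by inscribed ellipsoids, as in Tarasov, Khachiyan and Erlikh [12]. Finite differences at a random point come from [7]. Nearly quadratic lower bounds for a single oracle are due to Kerger [6] and Vempala [14], and we credit that line of work for the device of hiding many vectors in one maximum.

The new elements are a barrier whose weights pay for expensive replies, a bound on the gain from a cut of arbitrary depth, and a lower bound valid for each pattern.

Section 2 contains two preliminary results. The barrier is defined in §3 and studied in §4. The algorithms appear in §5, and §6 proves the upper and lower bounds.

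## 2 Preliminaries

Let $\mathbb B$ be the unit ball. For $B\succ0$, the ellipsoid $E=u+B\mathbb B$ has support function
$$h_E(a)=a^\top u+\|Ba\|,$$
which is convex in $(u,B)$. Containment of $E$ in a polytope is therefore a convex constraint on $(u,B)$. The function $-\ln\det B$ is also convex.

**Proposition 1.** *Let $E_i=u_i+B_i\mathbb B$ for $i=0,1$. Suppose that $h_{E_1}(a)\le h_{E_0}(a)-\frac12\|B_0a\|$ for some $a\neq0$. Then the convex hull of $E_0\cup E_1$ contains an ellipsoid $\frac12(u_0+u_1)+B\mathbb B$ with*
$$\ln\det B\ge\tfrac12\ln\det B_0+\tfrac12\ln\det B_1+\tfrac1{200}.$$

*Proof.* The statement is affinely invariant. Diagonalize the two quadratic forms simultaneously and rescale the axes, so that
$$E_0=p+(I+\Delta)\mathbb B,\qquad E_1=-p+(I-\Delta)\mathbb B,$$
with $\Delta$ diagonal and $s:=\|\Delta\|<1$. We must exceed $\frac12\ln\det(I-\Delta^2)$ by $1/200$.

Let $h$ be the support function of the hull. For a unit vector $x$ we have $\|(I\pm\Delta)x\|\ge1\pm x^\top\Delta x$, so
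$$h(x)\ge1+|x^\top p+x^\top\Delta x|.$$
In particular the hull contains $\mathbb B$. If $s\ge1/9$, the choice $B=I$ gains at least $s^2/2\ge1/162$.

Now let $s<1/9$ and normalize $\|a\|=1$. The hypothesis gives $2a^\top p\ge(1-s)-\frac12(1+s)$, so $\|p\|\ge1/6$. For unit $x$,
$$h(x)^2\ge1+\tfrac12(x^\top p)^2-(x^\top\Delta x)^2\ge x^\top Mx,\qquad M:=I-\Delta^2+\tfrac12pp^\top .$$
Hence the hull contains $M^{1/2}\mathbb B$. Since $\det M\ge\det(I-\Delta^2)(1+\|p\|^2/2)$, the gain is at least $\frac12\ln(73/72)>1/200$. □

Let $f$ be convex and $1$-Lipschitz on $[-1,1]^d$, and let $0<\delta\le1$. A *$\delta$-value* of $f$ at $y$ is a number in $[f(y),f(y)+\delta]$. A *$\delta$-cut* at $y$ is an affine function $g$ with $g\le f$ on the box and $g(y)\ge f(y)-\delta$.

**Proposition 2.** *A $\delta$-cut at any $y\in[-1,1]^d$, with slopes in $[-1,1]$, can be found*

1. *by a randomized procedure that never errs and makes at most $4d+2$ evaluations in expectation;*
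2. *by a deterministic procedure that makes $O(d\ln(2d/\delta))$ evaluations.*

*Proof.* Put $\sigma:=\delta/(8\sqrt d)$. Let $\mathcal C$ be a cube of side $2\sigma$ that lies in the box and contains $y$. Its diameter is $\delta/4$.

It suffices to find an interior point $x$ of $\mathcal C$ and a vector $s$ with $\|s-\theta\|_1\le\delta/8$ for a subgradient $\theta$ at $x$. Indeed,
$$g(y'):=f(x)+s^\top(y'-x)-\delta/4$$
is then below $f$ on the box, and $g(y)\ge f(y)-2\|y-x\|-\delta/2\ge f(y)-\delta$. We use the fact that $\theta_i$ lies between the backward and forward difference quotients $s_i^-$ and $s_i^+$ at $x$, for any step length.

For part 1, draw $x$ uniformly from the concentric cube of side $\sigma$, and use the step $h:=\sigma\delta/(32d)$. As functions of $x_i$, the quotients satisfy $s_i^-(t)=s_i^+(t-h)$ and $|s_i^+|\le1$. Integration over $x_i$ gives $\mathbb E(s_i^+-s_i^-)\le2h/\sigma$. Thus $\sum_i(s_i^+-s_i^-)\le\delta/8$ with probability at least $1/2$. Repeat until this holds, and take $s:=s^+$. Each trial costs $2d+1$ evaluations.

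For part 2, put $\tau:=\delta/(24d)$, and let $N$ be the least power of two with $N\ge2/\tau$. Let $x^0$ be the center of $\mathcal C$ and $\lambda_1:=\sigma/2$. For $i=1,\dots,d$, divide the segment $x^{i-1}+[0,\lambda_i]e_i$ into $N+1$ cells of equal length $h_i$. The slopes of $f$ across these cells are nondecreasing and lie in $[-1,1]$. Bisect, always keeping the half with the smaller increase. After $O(\ln N)$ evaluations this gives two adjacent cells whose slopes differ by at most $\tau$. Let $x^i$ be their common endpoint, let $s_i$ be one of the two slopes, and put $\lambda_{i+1}:=\tau h_i/2$.

The point $x:=x^d$ is within $\tau h_i$ of $x^i$. So its difference quotients with step $h_i$ along $e_i$ are within $2\tau$ of those at $x^i$. Hence $|\theta_i-s_i|\le3\tau=\delta/(8d)$. □

Replies can be rounded. If each coefficient of a $\delta/2$-cut is changed by at most $\delta/(4d+4)$, and the result is lowered by $\delta/4$, we obtain a $\delta$-cut. When $|f|\le1$, a $\delta$-value thus takes $O(\ln(2/\delta))$ bits and a $\delta$-cut takes $O(d\ln(2d/\delta))$ bits.

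## 3 A Weighted Volumetric Barrier

### 3.1 Lower and upper models

Fix $\delta:=\epsilon/(4K)$, and suppose that finitely many $\delta$-values and $\delta$-cuts have been recorded. Let $f_k^-$ be the maximum of the constant $-1$ and the recorded cuts of $f_k$.

Identify an affine function $\ell(y)=\alpha+\theta^\top y_{I_k}$ with the vector $(\alpha,\theta)$, and define
$$D_k:=\{\ell:\ |\alpha|\le3m,\ \|\theta\|_\infty\le1,\ \ \ell(x)\le v\text{ for each recorded value $v$ of $f_k$ at a point $x$}\}.$$
Put
$$f_k^+(y):=\max_{\ell\in D_k}\ell(y),\qquad L:=\min_Y\sum_kf_k^-,\qquad U:=\min_Y\sum_kf_k^+ .$$

**Lemma 1.** *If $U-L\le\epsilon$, then every minimizer of $\sum_kf_k^+$ over $Y$ is an $\epsilon$-solution. Moreover,*
$$U=\max_{\ell_1\in D_1,\dots,\ell_K\in D_K}\ \min_{x\in Y}\sum_k\ell_k(x).\tag{4}$$

*Proof.* A supporting affine function of $f_k$ at an interior point has $\|\theta\|\le1$ and $|\alpha|\le1+\sqrt m$, so it belongs to $D_k$. By continuity, $f_k^-\le f_k\le f_k^+$ on $Y$. This gives the first claim. Equation (4) is the minimax theorem. □

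### 3.2 Formulation

We charge $1$ for a value and a *price* $c_k\ge1$ for a cut of $f_k$. For $j\ge0$ let
$$\mathcal K_j:=\{k:2^{j-1}<c_k\le2^j\},\qquad J_j:=\bigcup_{k\in\mathcal K_j}I_k .$$
For each nonempty class define the polytope
$$P_j:=\{(y_{J_j},z_{\mathcal K_j}):\ |y_i|\le1\ (i\in J_j),\quad f_k^-(y)\le z_k\le3\ (k\in\mathcal K_j)\}.$$

Let $\mathcal P$ be the list of all the $P_j$ and all the $D_k$. We give $P_j$ the weight $2^j$ and $D_k$ the weight $1$, and write $w_P$ for the weight of $P\in\mathcal P$.

For $\xi=(y,z,\ell_1,\dots,\ell_K)$, let $\xi_P$ be the subvector in the coordinates of $P$. Different $P_j$ may share coordinates of $y$. The two models are coupled through the concave function
$$\Gamma(\xi):=\min_{x\in Y}\sum_k\ell_k(x)-\sum_kz_k .$$
The *weighted volumetric barrier problem* is
$$\begin{aligned}\text{minimize }\ &\eta(X):=-\sum_{P\in\mathcal P}w_P\ln\det B_P\\ \text{subject to }\ &\xi_P+B_P\mathbb B\subseteq P,\quad B_P\succ0\quad(P\in\mathcal P),\\ &\Gamma(\xi)\ge\epsilon/2 .\end{aligned}\tag{5}$$
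This is a convex program in $X=(\xi,(B_P)_{P\in\mathcal P})$. Let $\Phi$ be its optimal value, with $\Phi=+\infty$ if it is infeasible. A *center* is a feasible $X$ with $\eta(X)\le\Phi+1/400$. Recording further replies shrinks the polytopes, so $\Phi$ never decreases.

## 4 Characteristics of the Barrier

### 4.1 The range of $\Phi$

Define
$$\kappa_c:=\sum_k(d_k+c_k)+\sum_i\ \max_{k:\,i\in I_k}c_k,\qquad\nu:=\sum_{P\in\mathcal P}w_P\dim P .$$

**Lemma 2.** *We have $\nu\le4\kappa_c$. If $U-L>\epsilon$, then*
$$-\nu\ln(4\kappa)\le\Phi\le\nu\ln(20\kappa^2/\epsilon).$$

*Proof.* The coordinate $y_i$ contributes to $\nu$ a sum of distinct powers of two, each less than $2\max_{k:i\in I_k}c_k$. That sum is at most $4\max_{k:i\in I_k}c_k$. The coordinate $z_k$ contributes at most $2c_k$, and $D_k$ contributes $d_k+1$. Hence $\nu\le4\kappa_c$.

Each polytope lies in a ball of radius $4\kappa$, which gives the lower bound on $\Phi$.

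For the upper bound, let $\xi^0$ have $y=0$, $z_k=2$ and $\ell_k\equiv-2$. Recorded cuts are at most $1$ on $Y$, and recorded values are at least $-1$. So each $P$ contains the ball of radius $1/\kappa$ about $\xi^0_P$. Also $\Gamma(\xi^0)=-4K$.

Form $\xi^1$ from a minimizer $y$ of $\sum_kf_k^-$, the numbers $z_k=f_k^-(y)$, and a maximizer in (4). Then $\xi^1_P\in P$ for all $P$, and $\Gamma(\xi^1)=U-L>\epsilon$.

Put $\xi:=(1-\tau)\xi^1+\tau\xi^0$ with $\tau:=\epsilon/(20K)$. Concavity gives $\Gamma(\xi)\ge3\epsilon/4$. Each $P$ contains the ball of radius $\tau/\kappa\ge\epsilon/(20\kappa^2)$ about $\xi_P$. These balls are feasible for (5). □

### 4.2 The effect of a new inequality

**Theorem 1.** *Let $X$ be a center, and let $E=u+B\mathbb B$ be its ellipsoid in a polytope $P$ of weight $w$. Suppose that after further replies are recorded, $P$ is contained in the halfspace*
$$\{x:\ a^\top x\le a^\top u-t\|Ba\|\},$$
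*where $a\ne0$ and $t\ge-1/2$. Then the new optimal value $\Phi'$ satisfies*
$$\Phi'\ge\Phi+\frac{w(1+t)}{100}.$$

*Proof.* Let $X'$ be feasible for the new problem, with ellipsoid $E'$ in $P$. Then $X'$ is feasible for the old problem, and
$$h_{E'}(a)\le h_E(a)-(1+t)\|Ba\|.$$
Put $\lambda:=1/(2+2t)\in(0,1]$ and $X_\lambda:=(1-\lambda)X+\lambda X'$. By convexity, the ellipsoid $E_\lambda$ of $X_\lambda$ in $P$ satisfies $h_{E_\lambda}(a)\le h_E(a)-\frac12\|Ba\|$.

In $\frac12(X+X_\lambda)$, replace the ellipsoid in $P$ by the one that Proposition 1 gives for $E$ and $E_\lambda$. Its center is unchanged, so the result is feasible for the old problem. Therefore
$$\Phi\le\tfrac12\eta(X)+\tfrac12\eta(X_\lambda)-\frac w{200}\le\eta(X)+\frac\lambda2\big(\eta(X')-\eta(X)\big)-\frac w{200}.$$
Since $\Phi\le\eta(X)\le\Phi+w/400$, it follows that $\eta(X')\ge\Phi+w/(200\lambda)$. □

## 5 A Class of Volumetric Decomposition Algorithms

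The class is indexed by the prices. Each iteration consults one term and asks for a single value. It asks for a cut only when that value fails to cut through the center of the ellipsoid in $D_k$.

**Algorithm 1** (Weighted volumetric decomposition for (3))

Require: $\epsilon\in(0,1]$ and prices $c_1,\dots,c_K\ge1$.

1. Begin with no recorded replies.
2. While $U-L>\epsilon$:
   - compute a center of (5), with $\xi=(\bar y,\bar z,\bar\ell_1,\dots,\bar\ell_K)$;
   - choose $k$ with $\bar z_k+2\delta\le\bar\ell_k(\bar y)$;
   - obtain and record a $\delta$-value $v$ of $f_k$ at $\bar y$;
   - if $v>\bar\ell_k(\bar y)$, obtain and record a $\delta$-cut of $f_k$ at $\bar y$.
3. Return a minimizer of $\sum_kf_k^+$ over $Y$.

A center exists by Lemma 2. The index $k$ exists because $\bar y\in Y$ and
$$\sum_k\big(\bar\ell_k(\bar y)-\bar z_k\big)\ge\Gamma(\xi)\ge2K\delta.$$
Finding it requires no evaluations.

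All prices used below are at most $m$. With replies rounded as in §2, the numbers $L,U$ and the output come from rational linear programs. In (5), each inequality $a^\top x\le\beta$ of a polytope becomes $a^\top u+\|Ba\|\le\beta$. By the proof of Lemma 2 and convexity, the set of centers contains a ball of radius $(\epsilon/\kappa)^{O(1)}$. The ellipsoid method [5] therefore finds a center in polynomial time, with encoding length polynomial in $\kappa$ and $\ln(1/\epsilon)$.

## 6 Complexity Analysis

### 6.1 Upper bounds

**Theorem 2.** *Under Assumption 1, and for any valid replies, Algorithm 1 returns an $\epsilon$-solution. The total charge for its values and cuts is $O(\kappa_c\ln(\kappa/\epsilon))$.*

*Proof.* Correctness follows from Lemma 1. Consider one iteration.

If $v\le\bar\ell_k(\bar y)$, then Theorem 1 applies with $t=0$ to the new inequality $\ell(\bar y)\le v$ of $D_k$. The charge is $1$, and $\Phi$ rises by at least $1/100$.

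Otherwise the new cut $g$ satisfies
$$g(\bar y)\ge v-2\delta>\bar\ell_k(\bar y)-2\delta\ge\bar z_k .$$
Theorem 1 then applies with $t=0$ to the inequality $g(y)\le z_k$ of the polytope $P_j$ with $k\in\mathcal K_j$. The charge is $1+c_k\le2c_k$, and $\Phi$ rises by at least $c_k/100$.

So each charge is at most $200$ times the rise of $\Phi$. Every iteration but the last ends with $U-L>\epsilon$. By Lemma 2, the total charge is at most
$$800\,\kappa_c\ln(80\kappa^3/\epsilon)+2\max_kc_k.\qquad\square$$

In the *blackboard model* of [4], party $k$ knows $f_k$, and only the bits written on a common blackboard are counted.

**Theorem 3.** *Under Assumption 1, an $\epsilon$-solution of (3) can be found in each of the following ways.*

1. *By a randomized algorithm that never errs and makes $O(\kappa\ln(\kappa/\epsilon))$ evaluations in expectation.*
2. *Deterministically, with $O(\kappa\ln^2(\kappa/\epsilon))$ evaluations.*
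3. *Deterministically, with $O(\sum_kd_k\cdot\ln(\kappa/\epsilon))$ values and $O((K+m)\ln(\kappa/\epsilon))$ cuts.*
4. *Deterministically, with $O(\kappa\ln^2(\kappa/\epsilon))$ bits in the blackboard model.*

*The master's arithmetic is polynomial in $\kappa$ and $\ln(1/\epsilon)$, in expectation for part 1.*

*Proof.* For parts 1, 2 and 4 take $c_k:=d_k$, so that $\kappa_c\le2\kappa$. Parts 1 and 2 follow from Theorem 2 and Proposition 2. For part 4, every party simulates the master and writes only its rounded replies.

For part 3 give all cuts the price $c:=\max\{1,\sum_kd_k/(K+m)\}$. Then $\kappa_c\le2c(K+m)\le4\sum_kd_k$, and Theorem 2 bounds both counts. □

**Corollary 1.** *Suppose that the feasible set $\mathcal F$ of (1) is nonempty and contained in $[-R,R]^m$. Suppose also that $\|b\|\le\Lambda$ and that each $Q^{(k)}$ is finite and $\Lambda$-Lipschitz on that box. Then a feasible point with objective within $\epsilon\Lambda R$ of optimal can be found from an expected number*
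$$O\big(m(K+m)\ln((K+m)/\epsilon)\big)$$
*of optimal values of subproblems (2). No primal or dual subproblem solutions are needed.*

*Proof.* Use the terms $p_kQ^{(k)}$ and the extra term $b^\top y+2\Lambda\operatorname{dist}(y,\mathcal F)$, which involves no scenario data. Subtract their values at the origin, rescale the box, and divide by $3\Lambda R\sqrt m$. Assumption 1 then holds, and we apply Theorem 3 with accuracy $\epsilon/(3\sqrt m)$.

The objective of (1) is $2\Lambda$-Lipschitz on the box. So projecting the result onto $\mathcal F$ does not increase the penalized objective. □

### 6.2 Lower bounds

**Theorem 4.** *There are absolute constants $C_0,c_0>0$ with the following property. Fix any pattern and any $\epsilon\le\kappa^{-C_0}$. Suppose that a randomized algorithm makes at most $N$ evaluations and, on every instance with this pattern satisfying Assumption 1, returns an $\epsilon$-solution with probability greater than $1/10$. Then $N>\kappa/16$. If the pattern is dense, then*
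$$N\ge c_0\,\kappa\,\frac{\ln(1/\epsilon)}{\ln\kappa}.$$

We first construct a random instance and prove two lemmas about it.

For each $i$ choose $k(i)$ maximizing $d_k$ subject to $i\in I_k$. Given a partition $\{1,\dots,m\}=S\cup T$, put
$$S_k:=\{i\in S:k(i)=k\},\qquad T_k:=I_k\cap T.$$
The *rows* of term $k$ are the elements of $\mathcal R_k:=S_k\cup\{0_k\}$, where $0_k$ is a new symbol. There are at most $K+m\le\kappa$ rows. For a uniformly random partition,
$$\mathbb E\sum_k|\mathcal R_k||T_k|=\frac12\sum_kd_k+\frac14\sum_i(d_{k(i)}-1)\ge\frac\kappa4 .$$
We fix a partition with
$$\sum_k|\mathcal R_k||T_k|\ge\kappa/4.\tag{6}$$

For each $r\in\mathcal R_k$ draw $\omega_r$ independently and uniformly from $[-1,1]^{T_k}$, and extend it by zeros. With $\zeta:=\kappa^{-3}$ and $\beta_k:=1/|\mathcal R_k|$, define
$$a_{0_k}(y):=\zeta\omega_{0_k}^\top y,\qquad a_i(y):=y_i+\beta_k+\zeta\omega_i^\top y\quad(i\in S_k).$$
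Let $n_i$ be the number of sets $I_k$ that contain $i$, and put
$$\phi_k(y):=\max_{r\in\mathcal R_k}a_r(y)+\sum_{i\in I_k}\frac{y_i^2}{2n_i}.$$
The quadratic parts add up to $\frac12\|y\|^2$. So $\sum_k\phi_k$ has a unique minimizer $y^*$ on $\mathbb R^m$.

**Lemma 3.** *We have $\|y^*\|_\infty\le1-1/(2\kappa)$. If a single vector $\omega_r$ is replaced by $\omega_r'$ in the same cube, and $y'$ is the new minimizer, then*
$$\|\omega_r-\omega_r'\|\le4\kappa^5\|y^*-y'\|.$$

*Proof.* Optimality gives multipliers $\lambda_r\ge0$, supported on maximizing rows and summing to $1$ over each $\mathcal R_k$, such that
$$y_i^*=-\lambda_i\quad(i\in S),\qquad y_T^*=-\zeta\sum_r\lambda_r\omega_r.\tag{7}$$
Hence $\|y_T^*\|_\infty\le\zeta K$, and $|\zeta\omega_r^\top y^*|\le\zeta^2Km\le e:=\kappa^{-4}/4$.

Fix $k$, and let $\mu:=\max_{r\in\mathcal R_k}a_r(y^*)$. The row $0_k$ shows that $\mu\ge-e$. Some row has multiplier at least $\beta_k$ and is therefore maximizing, which gives $\mu\le e$.

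It follows that $\lambda_i\ge\beta_k-2e>0$ for all $i\in S_k$. These rows are thus maximizing, so $\lambda_i\le\beta_k+2e$ and $\lambda_{0_k}\ge\beta_k-2em$. As $\beta_k\ge1/\kappa$, every multiplier is at least $1/(2\kappa)$. The first claim now follows from (7).

Put $\Delta:=\|y^*-y'\|$. By (7), the two multiplier vectors differ by at most $2m\Delta$ in $\ell_1$ norm. Subtracting the two formulas for $y_T$ gives
$$\lambda_r\|\omega_r-\omega_r'\|_\infty\le\Delta/\zeta+2m\Delta\le2\kappa^3\Delta.$$
This proves the second claim. □

**Lemma 4.** *Let an algorithm evaluate the functions $\phi_k$ at most $\kappa/8$ times, at arbitrary points of $\mathbb R^m$. For any $\varrho>0$, its output is within $\varrho$ of $y^*$ with probability at most $9\kappa^4\sqrt\varrho$.*

*Proof.* Fix the random choices of the algorithm, and put $\rho:=8\kappa^5\varrho$. We may assume $9\kappa\rho\le1$, since otherwise the stated bound exceeds $1$.

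Assign each evaluation of $\phi_k$ to the first maximizing row in $\mathcal R_k$. By (6), in every run some row $r\in\mathcal R_k$ with $q:=|T_k|\ge1$ is assigned at most $q/2$ evaluations.

Now fix a row $r$ with $q\ge1$, the vectors of all other rows, and a set $\mathcal A$ of at most $q/2$ evaluation times. There are at most $\kappa^{q/2}$ choices of $\mathcal A$. Simulate the algorithm as follows. At times in $\mathcal A$, answer as if $r$ were maximizing. At other times, answer as if $r$ were absent. Answer $0$ whenever this prescription is meaningless.

The simulation is defined for every $\omega_r\in\mathbb R^q$, and it makes at most $q/2$ adaptive linear measurements of $\omega_r$. It agrees with the true run whenever $\mathcal A$ is the set of times assigned to $r$.

Let $\hat y$ be its output. Let $Z(\hat y)$ be the set of $\omega_r\in[-1,1]^q$ whose minimizer is within $\varrho$ of $\hat y$. By Lemma 3, this set has diameter at most $\rho$.

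Suppose for a moment that $\omega_r$ is standard Gaussian. Conditionally on the measurements, it is standard Gaussian on an affine subspace of dimension at least $q/2$. Hence it lies in $Z(\hat y)$ with probability at most $\rho^{q/2}$. The uniform density on $[-1,1]^q$ is at most $3^q$ times the Gaussian density, so for the true distribution the bound is $3^q\rho^{q/2}$.

Summing over $\mathcal A$ gives $(9\kappa\rho)^{q/2}\le(9\kappa\rho)^{1/2}$. Summing over the rows gives $\kappa(9\kappa\rho)^{1/2}\le9\kappa^4\sqrt\varrho$. □

*Proof of Theorem 4.* We nest $s$ independent copies $\phi^{(1)},\dots,\phi^{(s)}$ of the construction, with minimizers $y^{(1)},\dots,y^{(s)}$. For a general pattern we take $s=1$, and no nesting occurs. Put
$$\varrho:=(180\kappa^5)^{-2},\qquad b_1:=\frac{\varrho^2}{8K},\qquad b_2:=\frac{b_1}{10\kappa},\qquad b_3:=\frac{b_2^2}{12K}.$$
By optimality, there are supporting affine functions $\ell_k^{(j)}$ of $\phi_k^{(j)}$ at $y^{(j)}$ whose sum over $k$ is constant. Define $\psi_k^{(s)}:=\phi_k^{(s)}$. For $j<s$, write $u:=y-y^{(j)}$ and define
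$$\psi_k^{(j)}(y):=\max\Big\{\phi_k^{(j)}(y),\ \ \ell_k^{(j)}(y)+b_1+b_3\,\psi_k^{(j+1)}(u/b_2)\Big\}.\tag{8}$$

*Properties of the nested instance.* We have $|\phi_k^{(j)}(y)|\le2(1+\|y\|^2)$. Assume inductively that $|\psi_k^{(j+1)}(y)|\le3(1+\|y\|^2)$. For the dense pattern,
$$\frac{\|u\|^2}{2K}\le\phi_k^{(j)}(y)-\ell_k^{(j)}(y)\le4\|u\|+\frac{\|u\|^2}2.\tag{9}$$
So the second entry in (8) exceeds the first by at most $2b_1-\|u\|^2/(4K)$. This continues the induction and shows that
$$\psi_k^{(j)}(y)=\phi_k^{(j)}(y)\quad\text{if }\|y-y^{(j)}\|\ge\varrho.\tag{10}$$

For $u\in b_2Y$, the right side of (9) and $b_3|\psi_k^{(j+1)}(u/b_2)|$ are both at most $b_1/2$. There the second entry in (8) is the maximum.

Write $\Psi^{(j)}:=\sum_k\psi_k^{(j)}$. We have shown that $\Psi^{(j)}(y)$ is at least a constant plus $b_3\Psi^{(j+1)}(u/b_2)$, with equality for $u\in b_2Y$. By induction and Lemma 3, each $\Psi^{(j)}$ attains its global minimum in $Y$, and
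$$\Psi^{(j)}(y)-\min\Psi^{(j)}\ge b_3\big(\Psi^{(j+1)}(u/b_2)-\min\Psi^{(j+1)}\big).\tag{11}$$

Within distance $1$ of $Y$ we have $|\psi_k^{(1)}|\le15m$. By convexity, the functions $f_k:=\psi_k^{(1)}/(30\kappa)$ satisfy Assumption 1.

*Levels.* For a point $y$ put $x^{(1)}:=y$ and $x^{(j+1)}:=(x^{(j)}-y^{(j)})/b_2$. Say that $y$ *reaches level $j$* if $\|x^{(i)}-y^{(i)}\|<\varrho$ for all $i\le j$. Suppose that
$$60\kappa\epsilon<b_3^{s-1}\varrho^2.\tag{12}$$
By (11) and strong convexity, an $\epsilon$-solution has $\|x^{(s)}-y^{(s)}\|<\varrho$. Since $b_2(\sqrt m+1)<\varrho$, the corresponding inequalities for $s-1,\dots,1$ follow in turn. So every $\epsilon$-solution reaches level $s$.

*Counting evaluations.* Treat the output as one more query. Let $N_j$ be the index of the first query that reaches level $j$, and let $N_0:=1$. Call level $j$ *fast* if $N_j$ is finite and $N_j-N_{j-1}\le\kappa/8$.

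Condition on the first $j-1$ copies and on the random choices of the algorithm. By (10), these determine the run up to the choice of query $N_{j-1}$. From then until level $j$ is reached, each answer can be computed from one evaluation of the $j$-th copy. Apply Lemma 4 to each of the at most $\kappa$ possible values of $N_j-N_{j-1}$. Level $j$ is fast with probability at most $9\kappa^5\sqrt\varrho=1/20$.

A successful run with at most $s\kappa/16$ evaluations has at least $s/2$ fast levels. By Markov's inequality this has probability at most $1/10$. Hence $N>s\kappa/16$.

Finally, $\varrho$ and $b_3$ are bounded below by fixed powers of $1/\kappa$. For $C_0$ large enough, (12) holds with $s=1$, and also with some $s=\Omega(\ln(1/\epsilon)/\ln\kappa)$. □

The hard functions are built from affine and convex quadratic functions by sums and maxima. They have the form (2), so Theorem 4 applies to SSDP's whose subproblems are accessed through optimal values.

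### 6.3 Sums of submodular functions

A value of the Lovász extension of a set function already costs about $d_k$ set evaluations. So Theorem 3 alone does not improve the bound $\sum_kd_k^2$ of [4] in this setting. We use instead the dependence on $t$ in Theorem 1.

**Theorem 5.** *Let $G_k$ be an integer-valued submodular function on the subsets of $I_k$, with $|G_k|\le M$ and $M\ge1$. A minimizer of $G(A):=\sum_kG_k(A\cap I_k)$ can be found by a randomized algorithm that never errs and makes $O(\kappa\ln(\kappa M))$ expected evaluations of individual $G_k$.*

*Proof.* Let $f_k(y)$ be the mean of $G_k(\{i\in I_k:y_i>t\})/(M\sqrt m)$ for $t$ uniform in $[-1,1]$. We use the following standard facts about this extension [9]. It is convex. Sorting the coordinates of $y$ gives a chain of $d_k+1$ sets, with sign vectors $\chi_l$, and known convex weights $\pi_l$ such that
$$y_{I_k}=\sum_l\pi_l\chi_l,\qquad f_k(y)=\sum_l\pi_lf_k(\chi_l).$$
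The affine function interpolating $f_k$ on this chain is an exact cut at $y$.

Each $f_k(\chi_l)$ costs one set evaluation. The slopes of the cuts are at most $1/\sqrt m$ in absolute value, so Assumption 1 holds.

Run Algorithm 1 with $c_k:=d_k$ and $\epsilon:=1/(2M\sqrt m)$, changing only the queries made after $k$ is chosen. Take the chain of $\bar y$. Let $B$ be the matrix of the ellipsoid in $D_k$, and put $\sigma_l:=\|B(1,\chi_l)\|$. Then do both of the following.

- Draw $l$ with probability proportional to $\pi_l\sigma_l$, and record $f_k(\chi_l)$.
- Independently, with probability $1/d_k$, record all values on the chain and the resulting cut.

This costs at most three evaluations in expectation.

For the analysis put $t_l:=(\bar\ell_k(\chi_l)-f_k(\chi_l))/\sigma_l$. We assign to each iteration a nonnegative credit which, by Theorem 1, does not exceed the rise of $\Phi$.

If $f_k(\bar y)\ge\bar z_k$ or $\max_lt_l\ge d_k$, the credit is $d_k/100$ when the whole chain is evaluated, and zero otherwise. Its expectation is $1/100$.

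In the remaining case $f_k(\bar y)<\bar z_k\le\bar\ell_k(\bar y)$, so
$$\mathbb E\,t_l=\frac{\bar\ell_k(\bar y)-f_k(\bar y)}{\sum_l\pi_l\sigma_l}\ge0.$$
Here the credit is $\max\{t_l+\frac12,0\}/100$, and its expectation is at least $1/200$.

No single credit exceeds $m$. By Lemma 2, the total credit in every run is $O(\kappa\ln(\kappa M))$. The expected number of iterations is at most $200$ times this bound.

The threshold sets of the output have mean value at most $\min G+1/2$. By integrality the best of them is optimal, and it is identified with $\sum_k(d_k+1)$ further evaluations. □

For $K=1$ this is the $O(m^2\ln(mM))$ bound of Lee, Sidford and Wong [8]. Theorem 5 keeps that bound for a sum of as many as $m$ separately queried functions.

## 7 Concluding Remarks

For convex Lipschitz terms and inverse polynomial accuracy, the number of function values needed for decomposition is $\kappa$, up to one logarithmic factor, for every pattern. For SSDP's with Lipschitz recourse and $K\ge m$, this equals, up to the logarithm, the number of subproblems that Vaidya's method solves when it also receives their dual solutions.

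The logarithmic gap remains open. We have proved a lower bound that grows with $\ln(1/\epsilon)$ only for the dense pattern. Theorem 4 concerns evaluations of convex functions, and we claim no matching lower bound for cuts, bits or submodular functions. Corollary 1 assumes finite recourse on the whole box, whereas [1] allows induced constraints.

The master problem (5) is solvable in polynomial time but is large. It would be useful to know whether Vaidya's barrier, with the same weights and a few Newton steps per reply, can replace the inscribed ellipsoids.
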